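# A GAUSSIAN EXPERIMENT ASYMPTOTICALLY EQUIVALENT TO THE EMPIRICAL COPULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe the empirical copula, or equivalently the ranks, of $n$ independent and identically distributed random vectors in $\mathbb R^d$, $d\ge2$, with unknown continuous margins. The copula density is bounded away from zero and lies in a Hölder ball of order $s$. We show that for $s>d/2$ this experiment is asymptotically equivalent, in Le Cam's sense, to an explicit Gaussian experiment, and that the equivalence fails for $s\le d/2$. For $s>d/2$, on sup-norm neighborhoods of radius $o(n^{-1/4})$ of a given density, the Gaussian experiment amounts to observing the copula plus $n^{-1/2}$ times a copula Brownian bridge.

## 1. Introduction

### 1.1. Outline of the results

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$, $d\ge2$, with continuous margins and copula $C$. Denote by $R_{ij}$ the rank of $X_{ij}$ within the $j$th coordinate, and by $C_n$ an empirical copula. When $C$ has continuous partial derivatives, $\sqrt n(C_n-C)$ converges weakly (see [18, 20]) to the *copula Brownian bridge*

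$$\mathbf B_C(u)=\mathbf B(u)-\sum_{j=1}^d\partial_jC(u)\,\mathbf B(1,\dots,u_j,\dots,1),\tag{1.1}$$

where $\mathbf B$ is a $C$-Brownian bridge. Deheuvels [10] studied the accuracy of this approximation for independent margins. For $d=2$ he obtained a coupling with uniform error of order $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. Dependent margins are treated, with slower rates, in [6].

The purpose of such results is to let the statistician reason as though the data were Gaussian. A coupling does not fully justify this, whatever its rate. It depends on the unknown copula, and it covers only statistics which are stable under uniform perturbations of $C_n$. We ask whether the empirical copula can be replaced by a Gaussian process in *every* decision problem with bounded loss, through a randomization which does not depend on $C$.

Write $\|m\|$ for the total variation norm of a signed measure $m$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(P'_\theta)$ with the same parameter set, put

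$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_\theta\|P_\theta\mathsf K-P'_\theta\|,\qquad \Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},$$

where $\mathsf K$ ranges over Markov kernels. Two sequences of experiments are *asymptotically equivalent* if $\Delta\to0$. They then have asymptotically the same attainable risks for all uniformly bounded losses [14].

Let $\|f\|_s$ be the Hölder norm of order $s>0$ on $[0,1]^d$, that is, the maximum of the sup-norms of the derivatives of order less than $s$ and of the Hölder seminorms of the highest ones. For $L>1>\kappa>0$, let $\mathcal D(s,L,\kappa)$ be the set of probability densities $f\ge\kappa$ with $\|f\|_s\le L$. Let $\mathcal C=\mathcal C(s,L,\kappa)$ be the set of continuously differentiable copula densities in $\mathcal D(s,L,\kappa)$.

The *rank experiment* $\mathcal R_n$ consists in observing $(R_{ij})$ when the density $c$ of $C$ ranges over $\mathcal C$. The values of $C_n$ on the grid of mesh $1/n$ determine the unordered rank vectors, and conversely [10, Proposition 1.5]. Thus $\mathcal R_n$ is also the experiment of observing the empirical copula.

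To define its Gaussian counterpart, let $W$ be a white noise on $[0,1]^d$. Each process

$$b_j(t)=W\big(\sqrt c\,(\mathbb 1_{\{u_j\le t\}}-t)\big),\qquad 0\le t\le1,$$

is a Brownian bridge. Let $\tilde b_1,\dots,\tilde b_d$ be Brownian bridges independent of each other and of $W$, and set, in the sense of distributions,

$$\xi_c=W+\frac1{\sqrt c}\sum_{j=1}^d\partial_j\Big\{c(u)\,(\tilde b_j-b_j)(u_j)\Big\}.\tag{1.2}$$

The *Gaussian experiment* $\mathcal G_n$ consists in observing, for $c\in\mathcal C$,

$$Y(\varphi)=\int\varphi\sqrt c\,du+\frac1{2\sqrt n}\,\xi_c(\varphi),\qquad\varphi\in L^2([0,1]^d).\tag{1.3}$$

Our main result is the following.

**Theorem 1.1.** *Fix $d\ge2$, $s>0$ and $L>1>\kappa>0$.*

(i) *If $s>d/2$, then $\Delta(\mathcal R_n,\mathcal G_n)\to0$.*

(ii) *If $s\le d/2$, then $\liminf_{n\to\infty}\delta(\mathcal R_n,\mathcal G_n)>0$.*

Locally, (1.3) becomes a Gaussian shift whose noise is the process (1.1).

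**Theorem 1.2.** *Let $s>d/2$ and $r_n=o(n^{-1/4})$. Fix $c_0\in\mathcal C$, with copula $C_0$. On the parameter sets $\{c\in\mathcal C:\|c-c_0\|_\infty\le r_n\}$, the experiment $\mathcal R_n$ is asymptotically equivalent to the observation of*

$$C(u)+n^{-1/2}\,\mathbf B_{C_0}(u),\qquad u\in[0,1]^d.\tag{1.4}$$

These neighborhoods may be taken wider than the nonparametric estimation rate $(n^{-1}\log n)^{s/(2s+d)}$. The next statement shows that $\mathcal G_n$ also governs procedures which use the full data.

**Corollary 1.1.** *Let $s>d/2$. Consider any sequence of decision problems with finite action sets and losses $\ell_n(c,a)\in[0,1]$. The minimax risk based on $X_1,\dots,X_n$, over $c\in\mathcal C$ and all continuous margins, differs by $o(1)$ from the minimax risk in $\mathcal G_n$.*

Asymptotic equivalence with white noise was proved by Brown and Low [8] for regression and by Nussbaum [16] for univariate densities. See also [7], and [17] for multivariate regression. For ranks, the closest published results known to us establish local asymptotic normality, in transformation models [4] and in Gaussian copula models [12], where efficient rank estimators are also available [19]. They concern finitely many parameters and neighborhoods of size $n^{-1/2}$. Theorem 1.1 is global and nonparametric.

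The usual proofs of equivalence rest on a product structure, which the law of the ranks does not have. We show instead that a randomized version of the ranks is close in total variation to a *signed* finite mixture of laws of i.i.d. samples. The law of (1.3) is close to the mixture of white noise laws *with the same weights*. Since Markov kernels are linear, any kernel which turns i.i.d. samples into white noise then turns ranks into (1.3).

The noise $\xi_c$ is studied in §1.2 and the signed mixtures in §1.3. In §§2.1–2.2 we prove the multivariate version of Nussbaum's theorem which the argument requires. Theorem 1.1 is proved in §2.3, and its consequences in §2.4. Throughout, $K$ denotes constants which do not depend on $n$ and may change from line to line. When a coordinate $j$ is singled out, we write $u=(t,z)$ with $t=u_j$.

### 1.2. Some properties of the Gaussian noise

Let $c$ be a positive $C^1$ copula density on $[0,1]^d$. Let $\mathbb H$ be the Hilbert space of $d$-tuples $h=(h_1,\dots,h_d)$ of centered functions in $L^2[0,1]$, and put $H_j(t)=\int_0^th_j$. Define operators from $\mathbb H$ to $L^2([0,1]^d)$ by

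$$Sh=\sqrt c\sum_jh_j(u_j),\qquad Jh=\frac1{\sqrt c}\sum_jH_j(u_j)\,\partial_jc,\qquad A=S+J.$$

Thus $Ah=c^{-1/2}\sum_j\partial_j(cH_j)$, and $\|S\|\le\sqrt d$. For $\varphi\in C^1$, formula (1.2) means

$$\xi_c(\varphi)=W(\varphi)+\sum_j\int c\,\partial_j(\varphi/\sqrt c)\,(b_j-\tilde b_j)(u_j)\,du.\tag{1.5}$$

Integration by parts shows that $(A^*\varphi)_j$ is the centered function with derivative

$$(A^*\varphi)_j'(t)=\int c\,\partial_j(\varphi/\sqrt c)\,(t,z)\,dz.\tag{1.6}$$

With $\widetilde W(h)=\sum_j\int h_j\,d\tilde b_j$, which is a white noise on $\mathbb H$, we obtain

$$\xi_c(\varphi)=W(\varphi-SA^*\varphi)+\widetilde W(A^*\varphi).\tag{1.7}$$

This defines $\xi_c$ on all of $L^2$. Denote its covariance operator by $\Sigma_c$. We identify Gaussian processes on $L^2$ with their coordinates in a fixed orthonormal basis, and write $N(m,\Sigma)$ for their laws.

**Proposition 1.1.** (i) *We have $\Sigma_c\ge(d+1)^{-1}I$. The operator $\Sigma_c-I$ is Hilbert–Schmidt, and it depends continuously on $c$, from the $C^1$ norm to the Hilbert–Schmidt norm.*

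(ii) *If $\Sigma,\Sigma'\ge(d+1)^{-1}I$, then*

$$\|N(m,\Sigma)-N(m',\Sigma')\|\le K\big(\|m-m'\|_2+\|\Sigma-\Sigma'\|_{HS}\big).\tag{1.8}$$

(iii) *The variable $\xi_c(\sqrt c)=W(\sqrt c)$ is independent of $\{\xi_c(\varphi):\varphi\perp\sqrt c\}$.*

*Proof.* By (1.7),

$$\langle\Sigma_c\varphi,\varphi\rangle=\|\varphi-SA^*\varphi\|^2+\|A^*\varphi\|^2.$$

Since $\|\varphi\|\le\|\varphi-SA^*\varphi\|+\sqrt d\,\|A^*\varphi\|$, the lower bound follows from the Cauchy–Schwarz inequality.

Write $S^*S=I+T$. The diagonal blocks of $T$ vanish, and its $(j,k)$ block has kernel $c_{jk}-1$, where $c_{jk}$ is a bivariate marginal density. Expanding the covariance gives

$$\Sigma_c-I=AJ^*+JA^*+ATA^*.$$

The map $h_j\mapsto H_j$ is Hilbert–Schmidt. Hence $J$ and $T$ are Hilbert–Schmidt, and continuous in $c$ for that norm, while $A$ is continuous in $c$ for the operator norm. This proves (i).

For (ii), we may assume that $\|\Sigma-\Sigma'\|_{HS}$ is small. We then apply the formula for the Kullback–Leibler divergence of two normal laws to finite sections, and use Pinsker's inequality.

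Finally, $A^*\sqrt c=0$ by (1.6), and the range of $S$ is orthogonal to $\sqrt c$. So (iii) follows from (1.7). □

### 1.3. The resampled ranks

We may assume that the sample $U=(U_1,\dots,U_n)$ has uniform margins. For each $j$, draw an independent uniform sample of size $n$, and let $V_{ij}$ be its $R_{ij}$th order statistic. This randomization goes back to Bell and Doksum [2]; see also [13]. Let $Q_{n,c}$ be the law of $V=(V_1,\dots,V_n)$. The array $V$ is generated from the ranks and has the same ranks as $U$. Therefore

$$\Delta\big(\mathcal R_n,(Q_{n,c})_{c\in\mathcal C}\big)=0.\tag{1.9}$$

Let $G_{n,c}$ be the law of (1.3). For a density $f$, let $P_{n,f}$ be the law of an i.i.d. sample of size $n$ from $f$, and let $\Gamma_{n,f}$ be the law of $\sqrt f+W/(2\sqrt n)$.

**Proposition 1.2.** *Let $c_n$ and $c$ be positive $C^1$ copula densities on $[0,1]^d$ with $c_n\to c$ in $C^1$. For every $\varepsilon>0$ there are real numbers $\lambda_1,\dots,\lambda_k$ and polynomials $g_1,\dots,g_k$, not depending on $n$, such that the densities*

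$$f_{n,i}=c_n\Big\{1+n^{-1/2}\Big(g_i-\int g_ic_n\Big)\Big\}$$

*satisfy*

$$\limsup_{n\to\infty}\Big\|Q_{n,c_n}-\sum_i\lambda_iP_{n,f_{n,i}}\Big\|\le\varepsilon,\tag{1.10}$$

$$\limsup_{n\to\infty}\Big\|G_{n,c_n}-\sum_i\lambda_i\Gamma_{n,f_{n,i}}\Big\|\le\varepsilon.\tag{1.11}$$

*The same holds along subsequences.*

The proof needs some notation and a lemma. Let $U$ have law $P_n:=P_{n,c_n}$, and put

$$\alpha_n(f)=n^{-1/2}\sum_i\Big\{f(U_i)-\int fc_n\Big\}.$$

Call a sequence $\phi_n(U)$ *admissible* if, for every $\varepsilon>0$, there are a finite vector $\mathbf p$ of polynomials and a bounded Lipschitz function $\Phi$ such that

$$\limsup_{n\to\infty}\mathbb E\,|\phi_n(U)-\Phi(\alpha_n(\mathbf p))|\le\varepsilon.$$

Let $\mathsf M_j$ be the Markov kernel which resamples only the $j$th coordinate. Then $Q_{n,c_n}=P_n\mathsf M_1\cdots\mathsf M_d$.

**Lemma 1.1.** *If $\phi_n$ is admissible, then so is the density of $(\phi_nP_n)\mathsf M_j$ with respect to $P_n$.*

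*Proof.* Since $\mathsf M_j$ contracts the total variation norm, we may assume that $\phi_n=\Phi(\alpha_n(\mathbf p))$. Write $U_i=(y_i,Z_i)$ with $y_i=U_{ij}$, and let $U_i'=(x_i,Z_i)$, with $x_i=V_{ij}$, be the output of $\mathsf M_j$.

Under Lebesgue measure for $U$, ranks are independent of order statistics, so the pair $(U,U')$ is exchangeable. It follows that the density in question is

$$\mathbb E[\Lambda_n\phi_n(U')\mid U],\qquad \Lambda_n=\prod_{i=1}^n(1+w_i),\qquad w_i=\frac{c_n(x_i,Z_i)}{c_n(y_i,Z_i)}-1.\tag{1.12}$$

*Step 1: uniform integrability.* Given $x=(x_i)$ and $y=(y_i)$, the $Z_i$ are independent with densities $c_n(y_i,\cdot)$, as in the theory of induced order statistics [3]. This is the reason for resampling one coordinate at a time. Since $\int c_n(t,z)\,dz=1$ for all $t$, the $w_i$ are conditionally centered. Also $|w_i|\le K|x_i-y_i|$. Hence

$$\mathbb E[\Lambda_n\mid x,y]=1,\qquad\mathbb E[\Lambda_n^2\mid x,y]\le\exp\Big\{K\sum_i(x_i-y_i)^2\Big\}.$$

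The variances of the $n$ uniform order statistics add up to at most $1/6$, so $\mathbb E\sum_i(x_i-y_i)^2\le1/3$. For all $a,M>0$ we get

$$\mathbb E[\Lambda_n;\Lambda_n>M]\le\frac1{3a}+\frac{e^{Ka}}M.$$

Thus $\Lambda_n$ is uniformly integrable.

*Step 2: cylindrical sequences.* Let $\alpha_{n,j}$ and $\tilde\alpha_{n,j}$ be the uniform empirical processes of $y$ and of $x$. The second is independent of $U$. We also index it by functions. Call a sequence $T_n$ *cylindrical* if, for every $\varepsilon>0$, there are finite vectors of polynomials $\mathbf q,\mathbf h$ and a bounded Lipschitz $\Psi$ such that

$$\limsup_{n\to\infty}\mathbb P\big(|T_n-\Psi(\alpha_n(\mathbf q),\tilde\alpha_{n,j}(\mathbf h))|>\varepsilon\big)\le\varepsilon.$$

Cylindrical sequences are tight. They are stable under continuous functions of finitely many of them, and under approximation in probability in the sense of the last display. By polynomial approximation in $L^2$, they include $\alpha_n(f_n)$ whenever $f_n$ converges in $L^2$, and $\tilde\alpha_{n,j}(h)$ for $h\in L^2$.

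Put $\beta_{n,j}=\alpha_{n,j}-\tilde\alpha_{n,j}$. Since $x_i$ and $y_i$ have the same rank,

$$\sqrt n\,(x_i-y_i)=\alpha_{n,j}(y_i)-\tilde\alpha_{n,j}(x_i).$$

The asymptotic equicontinuity of the uniform empirical process gives the Bahadur–Kiefer type relation

$$\max_i\big|\sqrt n\,(x_i-y_i)-\beta_{n,j}(y_i)\big|=o_{\mathbb P}(1).\tag{1.13}$$

Let $I_1,\dots,I_m$ partition $[0,1]$ into equal intervals with left endpoints $t_1,\dots,t_m$. Define $\beta^m(t)=\beta_{n,j}(t_l)$ on $I_l$. Then $\|\beta^m-\beta_{n,j}\|_\infty\to0$ in probability as $n\to\infty$ and then $m\to\infty$.

*Step 3: the sequence $\Lambda_n\phi_n(U')$ is cylindrical.* Let $p$ be a polynomial. Taylor's formula, (1.13), and the law of large numbers applied on each $I_l$ give

$$n^{-1/2}\sum_i\{p(U_i')-p(U_i)\}=\int c\,\partial_jp\;\beta_{n,j}(u_j)\,du+o_{\mathbb P}(1).\tag{1.14}$$

The integral is of the form $\alpha_n(f)-\tilde\alpha_{n,j}(h)$ with $f$ and $h$ fixed and bounded. So $\phi_n(U')$ is cylindrical.

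Next put $\sigma_n=\partial_jc_n/c_n$ and $\sigma=\partial_jc/c$. The variables $\sigma_n(U_i)$ are centered given $(x,y)$. The functions $\partial_jc_n$ are equicontinuous, so (1.13) yields

$$\max_i\big|\sqrt n\,w_i-\beta^m(y_i)\sigma_n(U_i)\big|\le\eta_{n,m},$$

where $\eta_{n,m}$ depends only on $(x,y)$ and tends to $0$ in probability as $n\to\infty$ and then $m\to\infty$. The difference

$$\sum_iw_i-\sum_l\beta_{n,j}(t_l)\,\alpha_n\big(\sigma_n\mathbb 1_{\{u_j\in I_l\}}\big)$$

is therefore conditionally centered, with conditional variance at most $\eta_{n,m}^2$. In the same iterated limit,

$$\sum_iw_i^2-\sum_l\beta_{n,j}(t_l)^2\int_{\{u_j\in I_l\}}\sigma^2c\,du\to0$$

in probability. Moreover $\sum_i|w_i|^3=o_{\mathbb P}(1)$. Hence

$$\log\Lambda_n=\sum_iw_i-\tfrac12\sum_iw_i^2+o_{\mathbb P}(1)$$

is cylindrical, and so is $\Lambda_n\phi_n(U')$.

*Step 4: conclusion.* By Steps 1 and 3, $\Lambda_n\phi_n(U')$ is approximated in $L^1$, to any given accuracy as $n\to\infty$, by $\Psi(\alpha_n(\mathbf q),\tilde\alpha_{n,j}(\mathbf h))$ with $\Psi$ bounded and Lipschitz. The vector $\tilde\alpha_{n,j}(\mathbf h)$ is independent of $U$ and converges in law to a Gaussian vector $\zeta$. Thus $\mathbb E\Psi(v,\tilde\alpha_{n,j}(\mathbf h))$ converges, uniformly in $v$, to the bounded Lipschitz function $\mathbb E\Psi(v,\zeta)$. Taking the conditional expectation in (1.12) completes the proof. □

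*Proof of Proposition 1.2.* Apply Lemma 1.1 $d$ times, starting from $\phi_n=1$. This shows that $dQ_{n,c_n}/dP_n$ is admissible. Choose $\Phi(\alpha_n(\mathbf p))$ which approximates it within $\varepsilon/2$, and let $\zeta$ be the Gaussian limit of $\alpha_n(\mathbf p)$.

The variables $\exp\{\theta\cdot\zeta-\frac12\operatorname{Var}(\theta\cdot\zeta)\}$ span a dense subspace of $L^2(\sigma(\zeta))$. Choose $\lambda_i$ and $\theta_i$ so that the corresponding linear combination is within $\varepsilon/2$ of $\Phi(\zeta)$, and put $g_i=\theta_i\cdot\mathbf p$. The likelihood ratios $dP_{n,f_{n,i}}/dP_n$ are bounded in $L^2(P_n)$, and they equal

$$\exp\big\{\theta_i\cdot\alpha_n(\mathbf p)-\tfrac12\operatorname{Var}(\theta_i\cdot\zeta)+o_{\mathbb P}(1)\big\}.$$

Weak convergence and uniform integrability now give (1.10).

To deduce (1.11), we identify the limits of the linear statistics. Write $\bar p=p-\int pc$, and regard $\alpha_n(p)$, for polynomials $p$, as a function of the observed array.

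Under $Q_{n,c_n}$, the computation (1.14) applies to all $d$ coordinates together. By (1.5) and the central limit theorem, the statistics $\alpha_n(p)$ converge jointly to $\xi_c(\bar p\sqrt c)$. Under $P_{n,f_{n,i}}$ they converge jointly to

$$W(\bar p\sqrt c)+\langle\bar g_i\sqrt c,\bar p\sqrt c\rangle.$$

The functions $\bar p\sqrt c$ are dense in the orthogonal complement of $\sqrt c$. By Proposition 1.1(iii), the remaining coordinate is an independent standard normal variable under each of these Gaussian laws. The total variation norm is lower semicontinuous under weak convergence, so (1.10) implies

$$\Big\|N(0,\Sigma_c)-\sum_i\lambda_iN(\bar g_i\sqrt c,I)\Big\|\le\varepsilon.\tag{1.15}$$

The bijection $Y\mapsto2\sqrt n(Y-\sqrt{c_n})$ sends $G_{n,c_n}$ to $N(0,\Sigma_{c_n})$. It sends $\Gamma_{n,f_{n,i}}$ to $N(m_{n,i},I)$, where

$$m_{n,i}=2\sqrt n\big(\sqrt{f_{n,i}}-\sqrt{c_n}\big)\to\bar g_i\sqrt c\quad\text{uniformly}.$$

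Proposition 1.1 and (1.15) now give (1.11). □

## 2. Gaussian approximations

### 2.1. Notation and a coupling lemma

Let $\mathcal P_n=(P_{n,f})$ and $\mathcal W_n=(\Gamma_{n,f})$, where $f$ ranges over $\mathcal D=\mathcal D(s,L,\kappa)$. We need their equivalence for $s>d/2$. We know of no published proof for $d\ge2$ at this smoothness, and therefore give one. Its plan is Nussbaum's [16], with the Hungarian construction replaced by Lemma 2.1 below.

That lemma combines Lindeberg interpolation with a transport estimate, as in Zhai [21]; see [5, 11] for related bounds. It uses the following superposition principle [1, Theorem 8.2.1].

**Fact 1.** Let $(\rho_t)_{0\le t\le N}$ be a weakly continuous family of probability measures on a Euclidean space. Let $v_t$ be a Borel vector field with $\int_0^N\!\int|v_t|^2d\rho_t\,dt<\infty$ and

$$\frac d{dt}\int F\,d\rho_t=\int\nabla F\cdot v_t\,d\rho_t\qquad\text{for all }F\in C_c^\infty.$$

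Then there is a random absolutely continuous path $(X_t)$ such that $X_t$ has law $\rho_t$ for every $t$, and $\dot X_t=v_t(X_t)$ for almost every $t$.

**Lemma 2.1.** *Let $s>d/2$ and $N\ge2$. Let $\mu$ be a measure on $[0,1]^d$ with density between $\kappa$ and $L$. There is a coupling of a Poisson process $\Pi$ of intensity $N\mu$ with a white noise $Z$ of intensity $N\mu$ such that, for every $g$,*

$$\big\|\Pi(g)-N\mu(g)-Z(g)\big\|_{L^2(\mathbb P)}\le K\|g\|_s\log N,$$

*where $K$ depends only on $d,s,L,\kappa$.*

*Proof.* Let $\mathcal V_k$ be the space of functions which are polynomials of degree less than $s$ on each dyadic cube of side $2^{-k}$, and let $\mathcal V_{-1}=\{0\}$. Let $e_k(u)$ be the vector formed by an orthonormal basis of $\mathcal V_k\ominus\mathcal V_{k-1}$ in $L^2(\mu)$. For some $K_0\ge1$ we have $\|g\|_\infty^2\le K_02^{kd}\mu(g^2)$ on $\mathcal V_k$. Hence

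$$|e_k(u)|^2\le K_02^{kd}.\tag{2.1}$$

Put $k_*=\lceil\log_2N\rceil$. Local Taylor approximation gives $g=\sum_{k\le k_*}\theta_k\cdot e_k+r$, where

$$|\theta_k|\le K2^{-ks}\|g\|_s,\qquad\mu(r^2)^{1/2}\le KN^{-s}\|g\|_s.$$

Under any coupling, $r$ contributes at most $K\|g\|_s$ to the error. Since $s>d/2$, it suffices to construct a coupling in which, for all $k\le k_*$ and all $\theta$,

$$\big\|\theta\cdot\{\Pi(e_k)-N\mu(e_k)-Z(e_k)\}\big\|_{L^2(\mathbb P)}\le K2^{kd/2}|\theta|\log N.\tag{2.2}$$

Let $e=(e_0,\dots,e_{k_*})$, and let $\Xi_t$ be the compensated integral of $e$ against a Poisson process of intensity $t\mu$. Let $G_t$ be an independent centered Gaussian vector with diagonal covariance $D_t$, whose entries in block $k$ equal

$$t+K_0(k_*+1)2^{kd}.$$

Let $\rho_t$ be the law of $Y_t=G_t+\Xi_{N-t}$. Since $\int ee^\top d\mu=I$, comparison of the two generators gives

$$\frac d{dt}\int F\,d\rho_t=-\int\mathsf R(e(u))\,\mu(du),$$

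where

$$\mathsf R(y)=\mathbb E\big[F(Y_t+y)-F(Y_t)-y\cdot\nabla F(Y_t)-\tfrac12y^\top\nabla^2F(Y_t)y\big].$$

A Gaussian shift and an integration by parts show that $\nabla\mathsf R(y)=\mathbb E[\nabla F(Y_t)\,q_y(G_t)]$, with

$$q_y(z)=\exp\big(y^\top D_t^{-1}z-\tfrac12y^\top D_t^{-1}y\big)-1-y^\top D_t^{-1}z.$$

We integrate $\nabla\mathsf R$ from $0$ to $e(u)$ one block at a time, from coarse to fine, along

$$y_{k,\tau}(u)=(e_0(u),\dots,e_{k-1}(u),\tau e_k(u),0,\dots,0),\qquad0\le\tau\le1.$$

This gives $\frac d{dt}\int F\,d\rho_t=\mathbb E[\nabla F(Y_t)\cdot\hat v_t]$, where the $k$th block of $\hat v_t$ is

$$\hat v_{t,k}=-\int_0^1\!\!\int e_k(u)\,q_{y_{k,\tau}(u)}(G_t)\,\mu(du)\,d\tau.$$

Fix $k$, $\tau$ and $\theta$. Put $\phi=\theta\cdot e_k$ and $\chi(u,u')=y_{k,\tau}(u)^\top D_t^{-1}y_{k,\tau}(u')$. By (2.1) and the choice of $D_t$, we have $|\chi|\le1$. By orthonormality and (2.1),

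$$\int\chi(u,u')^2\mu(du')\le|D_t^{-1}y_{k,\tau}(u)|^2\le\frac{K2^{kd}}{(1+t)^2}.$$

Now use $0\le e^\chi-1-\chi\le\chi^2$, the symmetry of $\chi$, and $2|\phi(u)\phi(u')|\le\phi(u)^2+\phi(u')^2$. We obtain

$$\begin{aligned}\mathbb E\Big(\int\phi(u)\,q_{y_{k,\tau}(u)}(G_t)\,\mu(du)\Big)^2&=\iint\phi(u)\phi(u')(e^\chi-1-\chi)\,d\mu\,d\mu\\&\le\frac{K2^{kd}|\theta|^2}{(1+t)^2}.\end{aligned}$$

Thus $\|\theta\cdot\hat v_{t,k}\|_{L^2(\mathbb P)}\le K2^{kd/2}|\theta|/(1+t)$.

Apply Fact 1 to $v_t(y)=\mathbb E[\hat v_t\mid Y_t=y]$. By the inequalities of Jensen and Minkowski, the resulting path satisfies

$$\|\theta\cdot(X_N-X_0)_k\|_{L^2(\mathbb P)}\le K2^{kd/2}|\theta|\log(1+N).$$

On an enlarged probability space we may write

$$X_0=\Pi(e)-N\mu(e)+G,\qquad X_N=Z(e)+G',$$

where $G$ and $G'$ have law $N(0,D_0)$. These two vectors contribute at most $K2^{kd/2}|\theta|\sqrt{\log N}$ to the error, and (2.2) follows. □

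### 2.2. The case of an i.i.d. sample

**Proposition 2.1.** *If $s>d/2$, then $\Delta(\mathcal P_n,\mathcal W_n)\to0$.*

*Proof.* Since $s>d/2$, we can choose $\beta$ and $\eta$ with

$$\frac14<\beta<\frac s{2s+d},\qquad0<\eta<4\beta-1.$$

Put $\gamma=n^{-\beta}$. In the first two steps we restrict $f$ to $\{f\in\mathcal D:\|f-f_0\|_\infty\le\gamma\}$. All bounds are uniform in $f_0\in\mathcal D$.

*Step 1: Poissonization.* Let $\nu$ be Poisson with mean $n$. We pass between samples of sizes $n$ and $\nu$, in either direction, by deleting points or by adding points drawn from $f_0$. By the Hellinger bound for product measures, the total variation error is at most

$$K\gamma\,\mathbb E|\nu-n|^{1/2}\le Kn^{1/4}\gamma\to0.$$

We may therefore replace $\mathcal P_n$ by the observation of a Poisson process of intensity $nf$.

*Step 2: local equivalence.* Put $g=\log(f/f_0)$. Divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil n^{(1-2\beta+\eta)/d}\rceil$, and put $N=n/m^d$. Then

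$$N\to\infty,\qquad N\gamma^2\le n^{-\eta},\qquad m^{-s}\le\gamma.$$

Rescale one cube to $[0,1]^d$, and let $\mu$ have the rescaled $f_0$ as its density. The rescaled $g$ has sup-norm at most $K\gamma$ and top Hölder seminorm at most $Km^{-s}$. By interpolation, its norm $\|g\|_s$ is at most $K\gamma$.

In the coupling of Lemma 2.1, consider the Poisson and Gaussian likelihood ratios

$$\Lambda=\exp\{\Pi(g)-N\mu(e^g-1)\},\qquad\Lambda'=\exp\{Z(g)-N\mu(g^2)/2\}.$$

We have

$$\|\log\Lambda-\log\Lambda'\|_{L^2(\mathbb P)}\le K\gamma\log n+KN\gamma^3\le K\gamma\log n.$$

For $p=n^{\eta/2}$, both $\mathbb E\Lambda^p$ and $\mathbb E\Lambda'^p$ are at most $\exp(KNp^2\gamma^2)\le K$. Splitting according to whether $\max(\Lambda,\Lambda')\le4$, we get

$$\mathbb E(\sqrt\Lambda-\sqrt{\Lambda'})^2\le K\gamma^2\log^2n+K4^{-p}.$$

Use independent couplings on the different cubes, and let $\boldsymbol\Lambda,\boldsymbol\Lambda'$ be the products of the likelihood ratios. Squared Hellinger distances are subadditive, so

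$$\mathbb E(\sqrt{\boldsymbol\Lambda}-\sqrt{\boldsymbol\Lambda'})^2\le Km^d(\gamma^2\log^2n+4^{-p})\to0.$$

Hence $\mathbb E|\boldsymbol\Lambda-\boldsymbol\Lambda'|\to0$, uniformly in $f$.

The coupling does not depend on $f$. Take as Markov kernels the conditional law of the white noise given the Poisson process, and the reverse conditional law. Each has error at most $\mathbb E|\boldsymbol\Lambda-\boldsymbol\Lambda'|$.

The Gaussian experiment with likelihood ratio $\boldsymbol\Lambda'$ is the observation of $\sqrt{f_0}(1+g/2)+W/(2\sqrt n)$. Its drift differs from $\sqrt f$ by $O(\gamma^2)=o(n^{-1/2})$. By (1.8), it is asymptotically equivalent to $\mathcal W_n$.

*Step 3: globalization.* In both $\mathcal P_n$ and $\mathcal W_n$, the density $f$ can be estimated in sup-norm with error $O((n^{-1}\log n)^{s/(2s+d)})=o(\gamma)$, with probability tending to one uniformly over $\mathcal D$. It suffices to project on piecewise polynomials at mesh of order $(n^{-1}\log n)^{1/(2s+d)}$, and to apply Bernstein's inequality or the Gaussian tail bound. We may require the estimator to take its values in a finite net of $\mathcal D$.

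Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. In the chain

$$\mathcal P_n=\mathcal P_{n_1}\otimes\mathcal P_{n_2},\qquad\mathcal P_{n_1}\otimes\mathcal W_{n_2},\qquad\mathcal W_{n_1}\otimes\mathcal W_{n_2},$$

consecutive experiments share one factor. Compute $f_0$ from that factor, and apply the kernels of Steps 1 and 2 to the other. This shows that consecutive experiments are asymptotically equivalent. The last one is exactly equivalent to $\mathcal W_n$, by sufficiency. □

### 2.3. Proof of Theorem 1.1

**Part (i).** Apply Proposition 2.1 to the larger class $\mathcal D(s,2L,\kappa/2)$. It provides kernels $\mathsf K_n$ and $\mathsf K_n'$ such that

$$\epsilon_n:=\sup_f\big\{\|P_{n,f}\mathsf K_n-\Gamma_{n,f}\|+\|\Gamma_{n,f}\mathsf K_n'-P_{n,f}\|\big\}\to0.$$

By (1.9), it is enough to prove that

$$\sup_{c\in\mathcal C}\big\{\|Q_{n,c}\mathsf K_n-G_{n,c}\|+\|G_{n,c}\mathsf K_n'-Q_{n,c}\|\big\}\to0.\tag{2.3}$$

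Suppose that (2.3) fails along a sequence $c_n\in\mathcal C$. Since $s>d/2\ge1$, the set $\mathcal C$ is compact in $C^1$. Passing to a subsequence, we may assume that $c_n\to c$ in $C^1$.

Fix $\varepsilon>0$, and take $\lambda_i$ and $f_{n,i}$ from Proposition 1.2. For large $n$, the densities $f_{n,i}$ belong to $\mathcal D(s,2L,\kappa/2)$. The kernel $\mathsf K_n$ is a linear contraction on signed measures, so

$$\begin{aligned}\|Q_{n,c_n}\mathsf K_n-G_{n,c_n}\|\le{}&\Big\|Q_{n,c_n}-\sum_i\lambda_iP_{n,f_{n,i}}\Big\|+\epsilon_n\sum_i|\lambda_i|\\&+\Big\|\sum_i\lambda_i\Gamma_{n,f_{n,i}}-G_{n,c_n}\Big\|.\end{aligned}$$

The weights do not depend on $n$, so the upper limit is at most $2\varepsilon$. The same argument applies to $\mathsf K_n'$. As $\varepsilon$ is arbitrary, we reach a contradiction. This proves (2.3).

**Part (ii).** We use a sign-guessing problem in the manner of Brown and Zhang [9].

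Take $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$, and put $\psi(u)=\prod_j\phi(u_j)$. Fix $\varrho>0$ so small that

$$2\varrho\|\psi\|_\infty<\sqrt{2\varrho/\pi}.\tag{2.4}$$

Let $m=\lceil(n/\varrho)^{1/d}\rceil$ and $M=m^d$, so that $n/M\to\varrho$. For $k\in\{0,\dots,m-1\}^d$, put $\psi_k(u)=\psi(mu-k)$. For $\tau\in\{-1,1\}^M$, put

$$c_\tau=1+a\sum_k\tau_k\psi_k,\qquad a=a_0M^{-1/2}.$$

These are smooth copula densities. Since $s\le d/2$, they all belong to $\mathcal C$ if $a_0>0$ is small enough.

Give $\tau$ the uniform prior. A guess $\hat\tau\in\{-1,1\}^M$ *succeeds* if $\sum_k\hat\tau_k\tau_k>0$. Denote the standard normal distribution function by $\mathsf N$.

Suppose first that the sample $U$ itself is observed. The $\tau_k$ are then independent a posteriori. If $N_k$ observations fall in the $k$th cube, the posterior mean $\mu_k$ of $\tau_k$ satisfies $|\mu_k|\le2a\|\psi\|_\infty N_k$ for large $n$. Hence

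$$\sum_k|\mu_k|\le\big(2a_0\varrho\|\psi\|_\infty+o(1)\big)\sqrt M,\qquad\sum_k(1-\mu_k^2)=M(1+o(1)).$$

By the Berry–Esseen inequality under the posterior law, every rule succeeds with probability at most

$$\mathsf N\big(2a_0\varrho\|\psi\|_\infty\big)+o(1).\tag{2.5}$$

This bound holds in particular for rules based on the ranks.

In $\mathcal G_n$, take $\hat\tau_k=\operatorname{sign}Y(\varphi_k)$, where the functions $\varphi_k=\sqrt M\psi_k$ are orthonormal. Expanding $\sqrt{c_\tau}$ gives, uniformly in $k$ and $\tau$,

$$2\sqrt n\,Y(\varphi_k)=\tau_ka_0\sqrt{\varrho/M}\,(1+o(1))+W(\varphi_k)+\zeta_k,$$

where $\zeta_k=\xi_{c_\tau}(\varphi_k)-W(\varphi_k)$. If the $\zeta_k$ were absent, the central limit theorem would show that $M^{-1/2}\sum_k\hat\tau_k\tau_k$ is asymptotically normal, with mean $a_0\sqrt{2\varrho/\pi}$ and variance one.

We now check that the $\zeta_k$ are negligible. We have $c_\tau\partial_j(\psi_k/\sqrt{c_\tau})=\partial_j\Theta(\psi_k)$, where

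$$\Theta(0)=0,\qquad\Theta'(x)=\frac{1+a\tau_kx/2}{\sqrt{1+a\tau_kx}}=1+O(a^2).$$

By (1.6), $(A^*\psi_k)_j$ is the centered version of

$$t\mapsto\int\Theta(\psi_k)\,dz=\int\{\Theta(\psi_k)-\psi_k\}\,dz=O(a^2m^{1-d}).$$

Thus $\|A^*\varphi_k\|\le Ka^2m^{1-d/2}\le K/M$. By (1.7), $\zeta_k$ is centered Gaussian with standard deviation at most $K/M$.

It follows that $|\zeta_k|\le M^{-3/4}$ for all $k$, with probability tending to one. On that event, $\zeta_k$ can change $\hat\tau_k$ only if $W(\varphi_k)$ falls in a given interval of length $2M^{-3/4}$. So only $O_{\mathbb P}(M^{1/4})=o_{\mathbb P}(\sqrt M)$ signs are changed.

The success probability in $\mathcal G_n$ therefore tends to $\mathsf N(a_0\sqrt{2\varrho/\pi})$. By (2.4), this exceeds the limit in (2.5). Hence $\delta(\mathcal R_n,\mathcal G_n)$ stays bounded away from zero. □

### 2.4. Proofs of Theorem 1.2 and Corollary 1.1

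*Proof of Theorem 1.2.* By Theorem 1.1 we may replace $\mathcal R_n$ by $\mathcal G_n$. By compactness, $c\to c_0$ in $C^1$ uniformly over the given neighborhoods. Moreover,

$$\sqrt c=\sqrt{c_0}+\frac{c-c_0}{2\sqrt{c_0}}+O(r_n^2),\qquad r_n^2=o(n^{-1/2}).$$

By Proposition 1.1, we may therefore assume that

$$Y=\sqrt{c_0}+\frac{c-c_0}{2\sqrt{c_0}}+\frac{\xi_{c_0}}{2\sqrt n}.$$

This is a Gaussian shift experiment. The functions $\sqrt{c_0}\,\mathbb 1_{[0,u]}$ span a dense subspace of $L^2$, so it is equivalent to observing

$$\mathsf Z(u)=2Y(\sqrt{c_0}\,\mathbb 1_{[0,u]})-C_0(u).$$

Since $\int_{[0,u]}\partial_j(c_0H_j)=H_j(u_j)\,\partial_jC_0(u)$, formula (1.7) gives

$$\mathsf Z(u)=C(u)+n^{-1/2}\Big\{\mathbf B_{C_0}(u)+C_0(u)W(\sqrt{c_0})+\sum_j\partial_jC_0(u)\,\tilde b_j(u_j)\Big\}.$$

Here $\mathbf B_{C_0}$ is built from $\mathbf B(u)=W(\sqrt{c_0}\{\mathbb 1_{[0,u]}-C_0(u)\})$.

At the points $(1,\dots,t,\dots,1)$, the process $\mathbf B_{C_0}$ vanishes and $C$ equals $t$. So $W(\sqrt{c_0})$ and the $\tilde b_j$ can be read off from $\mathsf Z$, and their contribution can be subtracted. They are independent of $\mathbf B_{C_0}$, with a law which does not depend on $c$, so their contribution can also be added to (1.4) by randomization. The two experiments are equivalent. □

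*Proof of Corollary 1.1.* By Theorem 1.1, it suffices to show that for each fixed $n$, rules based on the full data have the same minimax risk as rank rules. We use a Ramsey argument of the kind found in [15].

Fix a randomized rule $\pi$ and $\varepsilon>0$. Split any set $T$ of $nd$ positive integers into consecutive groups $T_1,\dots,T_d$ of size $n$. For a rank array $r$, let $\pi_T(r)$ be the law of the action when the $X_{ij}$ are independent and $X_{ij}$ is uniform on $[t,t+1]$, with $t$ the $r_{ij}$th element of $T_j$.

The families $(\pi_T(r))_r$ lie in a compact set. By Ramsey's theorem, there is an infinite set of integers on which they are all within $\varepsilon$ of one rank rule $\pi_0$. Take $kd$ of these integers and split them into consecutive groups $S_1,\dots,S_d$ of size $k$. Let the $j$th margin be uniform on $\bigcup_{t\in S_j}[t,t+1]$.

As $k\to\infty$, the probability that two observations share an interval in some coordinate tends to zero. Given the intervals, the positions within them become independent and uniform in total variation, since the densities in $\mathcal C$ are equicontinuous and bounded below. Both statements are uniform in $c$. For these margins, the risk of $\pi$ is therefore within $\varepsilon+o(1)$ of that of $\pi_0$, uniformly over $\mathcal C$. Letting $k\to\infty$ and then $\varepsilon\to0$ completes the proof. □

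**Remark 2.1.** 1°. The second term in (1.2) cannot be dropped. Take $c_0=1+a\psi$, with $\psi$ as in §2.3 and $a>0$ small, and consider the alternative $c_0+n^{-1/2}\partial_1\psi$. Let $H\in C_c^\infty(0,1)$ equal one on the support of $\phi$. The map $u_1\mapsto u_1+tn^{-1/2}H(u_1)$ leaves the ranks unchanged, and it turns the direction $\partial_1\psi$ into $\partial_1\psi-t\,\partial_1(Hc_0)$. For small $t>0$, the latter has a strictly smaller norm in $L^2(du/c_0)$. So the best rank test is asymptotically less powerful than the best test in $\mathcal W_n$.

2°. For $s>d/2$, the set $\{\Sigma_c-I:c\in\mathcal C\}$ is compact in Hilbert–Schmidt norm. By (1.8), for every $\varepsilon>0$ we may replace $\xi_c$ by independent white noise in all but finitely many coordinates, at a cost of at most $\varepsilon$ in Le Cam distance, uniformly in $n$. In this sense, ignorance of the margins affects only finitely many coordinates of $\sqrt c$.

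3°. The proof gives no rate for $\Delta(\mathcal R_n,\mathcal G_n)$, because $\sum_i|\lambda_i|$ is not controlled as $\varepsilon\to0$. The classes $\mathcal C(s,L,\kappa)$ contain the Frank and Plackett copulas for suitable $L$ and $\kappa$. They exclude copulas with unbounded densities, such as the Clayton and the correlated Gaussian copulas, about which we make no claim.

## References

1. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel, 2008.
2. C. B. Bell, K. A. Doksum, *Some new distribution-free statistics.* — Ann. Math. Statist. **36** (1965), 203–214.
3. P. K. Bhattacharya, *Convergence of sample paths of normalized sums of induced order statistics.* — Ann. Statist. **2** (1974), 1034–1039.
4. P. J. Bickel, Y. Ritov, *Local asymptotic normality of ranks and covariates in transformation models.* — In: Festschrift for Lucien Le Cam. Springer, New York (1997), pp. 43–54.
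5. T. Bonis, *Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem.* — Probab. Theory Related Fields **178** (2020), 827–860.
6. S. Bouzebda, T. Zari, *Strong approximation of empirical copula processes by Gaussian processes.* — arXiv:0811.3330.
7. L. D. Brown, A. V. Carter, M. G. Low, C.-H. Zhang, *Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift.* — Ann. Statist. **32** (2004), 2074–2097.
8. L. D. Brown, M. G. Low, *Asymptotic equivalence of nonparametric regression and white noise.* — Ann. Statist. **24** (1996), 2384–2398.
9. L. D. Brown, C.-H. Zhang, *Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2.* — Ann. Statist. **26** (1998), 279–287.
10. P. Deheuvels, *A multivariate Bahadur–Kiefer representation for the empirical copula process.* — Zap. Nauchn. Semin. POMI **364** (2009), 120–147.
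11. R. Eldan, D. Mikulincer, A. Zhai, *The CLT in high dimensions: quantitative bounds via martingale embedding.* — Ann. Probab. **48** (2020), 2494–2524.
12. P. D. Hoff, X. Niu, J. A. Wellner, *Information bounds for Gaussian copulas.* — Bernoulli **20** (2014), 604–622.
13. R. L. Iman, W. J. Conover, *A distribution-free approach to inducing rank correlation among input variables.* — Comm. Statist. Simulation Comput. **11** (1982), 311–334.
14. L. Le Cam, G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, New York, 2000.
15. S. Moran, M. Snir, U. Manber, *Applications of Ramsey's theorem to decision tree complexity.* — J. ACM **32** (1985), 938–949.
16. M. Nussbaum, *Asymptotic equivalence of density estimation and Gaussian white noise.* — Ann. Statist. **24** (1996), 2399–2430.
17. M. Reiß, *Asymptotic equivalence for nonparametric regression with multivariate and random design.* — Ann. Statist. **36** (2008), 1957–1982.
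18. J. Segers, *Asymptotics of empirical copula processes under non-restrictive smoothness assumptions.* — Bernoulli **18** (2012), 764–782.
19. J. Segers, R. van den Akker, B. J. M. Werker, *Semiparametric Gaussian copula models: geometry and efficient rank-based estimation.* — Ann. Statist. **42** (2014), 1911–1940.
20. W. Stute, *The oscillation behavior of empirical processes: the multivariate case.* — Ann. Probab. **12** (1984), 361–379.
21. A. Zhai, *A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate.* — Probab. Theory Related Fields **170** (2018), 821–845.
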